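# How many pivots does the matrix-free preconditioner need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrix-free interior point method preconditions regularized normal equations with $k$ steps of Cholesky decomposition with complete pivoting and the diagonal of the Schur complement. We ask how large $k$ must be when the matrix has $r$ large eigenvalues. Pivot number $r+1$ is known to exceed the eigenvalue $\lambda_{r+1}$ by an exponential factor in the worst case. We prove that each further block of $r$ pivots takes one logarithm of this factor. For every positive definite matrix, pivots number $2r,3r,4r,\dots$ exceed $\lambda_{r+1}$ by factors of at most $70r$, $70\ln r$, $70\ln\ln r,\dots$, with logarithms truncated below at one. These bounds are attained, up to an absolute constant, by rank-$r$ perturbations of the identity, which are the scaled limits of the regularized matrices of linear programs. On this limiting class we determine the worst-case condition number after preconditioning. We also find the order of the worst-case number of conjugate gradient iterations, in exact arithmetic and at fixed accuracy, when the dimension is unrestricted or $k/r$ is sufficiently large.

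**Keywords** Interior point methods · Matrix-free · Partial Cholesky decomposition · Complete pivoting · Preconditioned conjugate gradients · Iterated logarithm

## 1 Introduction

Interior point methods solve a sequence of linear systems whose conditioning may deteriorate without bound. The matrix-free method of Gondzio [11] treats them in two steps. Regularization places a floor under the spectrum of the normal equation matrix. The preconditioner then consists of $k$ Cholesky steps, each on the largest available diagonal entry, and the diagonal of what remains. The design has in mind a few large eigenvalues above a cluster near the floor, and the pivots are meant to remove the large ones. In [11] this is a heuristic, and $k$ is chosen by experiment.

We take that picture literally. *If there are $r$ large eigenvalues, of arbitrary size, how many pivots remove their influence, and how good is the preconditioner afterwards?*

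Let $d_j$ be the $j$th pivot and $\lambda_{r+1}$ the $(r+1)$st largest eigenvalue. Table 1 answers the first part of the question. Here $\ln^* r$ is the number of logarithms needed to bring $r$ down to one. In particular, for $0<\epsilon\le 1/10$ the worst-case number of pivots needed to reach $(1+\epsilon)\lambda_{r+1}$ is $r\ln^*r+\Theta(r/\epsilon)$.

**Table 1** Worst-case ratio $d_j/\lambda_{r+1}$ over positive definite matrices, for large $r$

| Pivot number $j$ | Worst-case ratio |
|---|---|
| $r+1$ | exponential in $r$ (known) |
| $\lceil(1+\alpha)r\rceil$, with fixed $0<\alpha<1$ | $r^{1/\alpha+o(1)}$ |
| $2r$ | $\Theta(r)$ |
| $3r$ | $\Theta(\ln r)$ |
| $4r$ | $\Theta(\ln\ln r)$ |
| $(\ln^*r+2)r+t$, with $t\ge r$ | $1+\Theta(r/t)$ |

The first row goes back to Kahan's example, see [15]. The bound $d_{r+1}\le4^r\lambda_{r+1}$ appears in [6, 14], and [10] quotes the estimate of [6] as the best known for this pivoting rule. Better guarantees are available for other rules, which exchange pivots [13] or sample them [5, 9]. The preconditioner itself has been analysed in terms of the computed Schur complement [2] and identified as a Vecchia approximation [18].

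The closest work concerns the greedy reduced basis algorithm, which is complete pivoting applied to a Gram matrix. Following Binev et al. [3], DeVore, Petrova and Wojtaszczyk [8] bound products of consecutive pivots. In our notation they obtain, for example, $d_{2r+1}\le2\sqrt{d_1\lambda_{r+1}}$. We borrow their device of evaluating the determinant of a window of pivots in two ways. Their estimate retains a power of the first pivot in the window. In ours the large pivots cancel and only their logarithms survive.

On low-rank perturbations of the identity, complete pivoting is also a form of Wynn's rule for sequential design [21]. The standard bound for the related Frank–Wolfe method is $\mathcal O(r\ln\ln r+r/\epsilon)$ steps [20]. We know of no earlier appearance of the iterated logarithm in these problems.

We fix the notation in Sect. 2. Upper bounds on the pivots are proved in Sect. 3, and matching examples are built in Sect. 4. In Sect. 5 we translate both into condition numbers and iteration counts. Sect. 6 contains our conclusions.

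## 2 Regularized normal equation and its preconditioner

Consider the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has full row rank. With uniform regularizations $\gamma,\delta>0$, the method of [11] solves systems with the matrix

$$G_R=A(\Theta^{-1}+\gamma^2I)^{-1}A^T+\delta^2I,\qquad \kappa(G_R)\le1+\frac{\|A\|^2}{\gamma^2\delta^2}. \tag{1}$$

The diagonal matrix $\Theta$ holds the ratios $\theta_j$ of primal variables to dual slacks. Throughout, $\kappa$ is the ratio of the extreme eigenvalues.

Let $G$ be any symmetric positive definite matrix of order $m$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Complete pivoting eliminates, at each step, a largest diagonal entry of the current Schur complement. Ties go to the lowest index; our upper bounds do not depend on this convention. The pivots satisfy $d_1\ge\dots\ge d_m$. After $k$ steps, with the rows in pivot order, the matrix and its preconditioner are

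$$G=\hat L\begin{bmatrix}D_L&\\&S\end{bmatrix}\hat L^T,\qquad P=\hat L\begin{bmatrix}D_L&\\&D_S\end{bmatrix}\hat L^T,\qquad \hat L=\begin{bmatrix}L_{11}&\\L_{21}&I\end{bmatrix}. \tag{2}$$

Here $L_{11}$ is unit lower triangular, $D_L=\operatorname{diag}(d_1,\dots,d_k)$, and $D_S$ is the diagonal of $S$. The largest entry of $D_S$ is $d_{k+1}$.

The spectrum for which $P$ was designed occurs in its purest form in the class

$$\mathcal C_r=\{I+WW^T:\ W\text{ is a real matrix with }r\text{ columns}\}.$$

This class describes the end of the optimization process. Let $\mathcal B$ index the variables which stay positive at the end of the central path.

**Lemma 2.1** *Fix $\gamma$ and $\delta$. A matrix belongs to $\mathcal C_r$ if and only if it is the limit of $\delta^{-2}G_R$ along the central path of a linear program with $\operatorname{rank}A_{\mathcal B}\le r$.*

*Proof* Along the path $\theta_j\to\infty$ for $j\in\mathcal B$ and $\theta_j\to0$ otherwise. The limit is therefore $I+(\gamma\delta)^{-2}A_{\mathcal B}A_{\mathcal B}^T$.

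Conversely, write the given matrix as $I+WW^T$ with $W$ of full column rank. Let $\mathbf 1$ denote a vector of ones and put $A=[\gamma\delta W,\ I,\ -I]$, $b=\gamma\delta W\mathbf 1$ and $c=(0,\mathbf 1,\mathbf 1)$. The point $x=\mathbf 1$ is strictly primal feasible, and any small $y$ with $W^Ty<0$ is strictly dual feasible. The pair $x=(\mathbf 1,0,0)$, $y=0$ is optimal and strictly complementary. Hence $A_{\mathcal B}=\gamma\delta W$. □

If the rows of $W$ are split into $W_1$ and $W_2$, eliminating the first group from $I+WW^T$ leaves

$$I+W_2(I+W_1^TW_1)^{-1}W_2^T. \tag{3}$$

We write $\Phi_r(j)$ for the supremum of $d_j$ over the matrices in $\mathcal C_r$ of order at least $j$. It is nonincreasing in $j$, and infinite for $j\le r$. For $x\ge1$ we put

$$\ln^{(0)}x=x,\qquad \ln^{(j+1)}x=\max\{1,\ln(\ln^{(j)}x)\},\qquad \ln^*x=\min\{j:\ln^{(j)}x=1\}.$$

## 3 Pivots of the partial Cholesky decomposition

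The results of this section are not restricted to $\mathcal C_r$. We fix $1\le r<m$ and make one assumption.

**Assumption A1** *$G=K+E$, where $K$ and $E$ are positive semidefinite, $\operatorname{rank}K\le r$, and the diagonal entries of $E$ are at most $\eta$.*

By the spectral decomposition, every $G$ satisfies A1 with $\eta=\lambda_{r+1}$. We let $\rho$ be any number such that

$$\rho\ge1\quad\text{and}\quad\rho\ge\min\{r,\ \ln(d_1/\eta)\}. \tag{4}$$

The choice $\rho=r$ is always allowed.

**Lemma 3.1** *Let A1 hold, and let $1\le p\le r$, $N=r+p$ and $0\le t\le m-N$. Put $f_j=d_{t+j}$ and $\Lambda=1+\frac1r\sum_{j=1}^r\ln(f_j/f_N)$. Then*

$$\prod_{j=r+1}^{N}\frac{f_j}{\eta}\le\bigl(\min\{6r,\ 4e\Lambda\}\bigr)^r. \tag{5}$$

*Proof* Put the rows in pivot order. Let $F$ be the leading $N\times N$ block of the Schur complement after $t$ steps, with eigenvalues $\varphi_1\ge\dots\ge\varphi_N$. Then $F=LDL^T$, with $L$ unit lower triangular and $D=\operatorname{diag}(f_j)$. Thus

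$$\prod_{j=1}^Nf_j=\prod_{i=1}^N\varphi_i. \tag{6}$$

We first bound the last $p$ eigenvalues. In the semidefinite order, $F$ is at most the corresponding principal submatrix of $G$. Weyl's inequalities and A1 give $\sum_{i>r}\varphi_i\le N\eta$. By the arithmetic–geometric mean inequality and $1+r/p\le2^{r/p}$,

$$\prod_{i>r}\varphi_i\le(N\eta/p)^p\le2^r\eta^p. \tag{7}$$

Next we bound the rows of $L$. For $j\le i$, the $i$th diagonal entry just before step $j$ of the window is $g_{ij}=\sum_{a=j}^il_{ia}^2f_a$. Complete pivoting gives $f_i=g_{ii}\le g_{ij}\le f_j$. For $j<i$ it follows that

$$l_{ij}^2=\frac{g_{ij}-g_{i,j+1}}{f_j}\le1-\frac{g_{i,j+1}}{g_{ij}}\le\min\Bigl\{1,\ \ln\frac{g_{ij}}{g_{i,j+1}}\Bigr\}.$$

The logarithms telescope, so for all $i$ and $j$

$$\sum_{a\ge j}l_{ia}^2\le1+\ln(f_j/f_N). \tag{8}$$

Let $\Omega=\operatorname{diag}(\omega_j)$ have positive nondecreasing entries, so that $f_j/\omega_j$ is nonincreasing. Horn's inequality for singular values [16, Theorem 3.3.4] states that $\prod_{i\le r}\sigma_i(XY)\le\prod_{i\le r}\sigma_i(X)\sigma_i(Y)$. We apply it to $X=L\Omega^{1/2}$ and $Y=(\Omega^{-1}D)^{1/2}$, and use the arithmetic–geometric mean inequality again:

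$$\prod_{i\le r}\varphi_i\le\Bigl(\frac{\|L\Omega^{1/2}\|_F^2}{r}\Bigr)^r\prod_{j\le r}\frac{f_j}{\omega_j}. \tag{9}$$

For $\Omega=I$ we have $\|L\|_F^2\le N(N+1)/2\le3r^2$. The right-hand side of (9) is then at most $(3r)^r\prod_{j\le r}f_j$.

For $\omega_j=\min\{j,r\}$, inequality (8) gives

$$\sum_a\omega_al_{ia}^2=\sum_{j=1}^r\sum_{a\ge j}l_{ia}^2\le r\Lambda$$

for each of the $N\le2r$ rows. Also $\prod_{j\le r}\omega_j=r!\ge(r/e)^r$. The right-hand side of (9) is then at most $(2e\Lambda)^r\prod_{j\le r}f_j$.

Substituting either estimate and (7) into (6), and cancelling $f_1\cdots f_r$, proves (5). □

The lemma bounds the geometric mean of a block of $r$ pivots by the logarithm of the geometric mean of the preceding block. We now iterate it.

**Theorem 3.2** *Let A1 and (4) hold. For integers $\ell\ge1$ and $1\le p\le r$ with $\ell r+p\le m$,*

$$d_{\ell r+p}\le\bigl(70\ln^{(\ell-1)}\rho\bigr)^{r/p}\,\eta. \tag{10}$$

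*Proof* We may assume $d_{\ell r+p}>\eta$. For $j\le\ell$, let $\pi_j$ be the geometric mean of the numbers $d_i/\eta$ with $(j-1)r<i\le jr$. Put $\pi_{\ell+1}=\prod_{i=1}^p(d_{\ell r+i}/\eta)^{1/r}$. All pivots involved exceed $\eta$, so Lemma 3.1 with $t=(j-1)r$ gives

$$\pi_{j+1}\le\min\{6r,\ 4e(1+\ln\pi_j)\},\qquad 1\le j\le\ell.$$

Since $\pi_1\le d_1/\eta$, condition (4) yields $\pi_2\le8e\rho\le70\rho$. If $\pi_j\le70\ln^{(j-2)}\rho$, then

$$\pi_{j+1}\le4e(2+\ln70)\ln^{(j-1)}\rho\le70\ln^{(j-1)}\rho.$$

Finally, $(d_{\ell r+p}/\eta)^p\le\pi_{\ell+1}^r$ because the pivots do not increase. □

Regularization helps here as well as in (1). For $G=G_R$ and $\eta=\lambda_{r+1}$ we have $d_1/\eta\le\kappa(G_R)$. With $\|A\|\le1$ and the defaults $\gamma^2=10^{-8}$, $\delta^2=10^{-6}$ of [11], we may take $\rho=33$ for every $r$.

The theorem also applies to QR decomposition with column pivoting [4] and to the greedy reduced basis algorithm. If all the vectors lie within distance $\sqrt\eta$ of an $r$-dimensional subspace, their Gram matrix splits as in A1, and $\sqrt{d_{j+1}}$ is the greedy error after $j$ selections.

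Once the logarithms are exhausted, the constant in (10) can be brought down to one.

**Theorem 3.3** *Let (4) hold with $\eta=\lambda_{r+1}$, and put $j_0=(\ln^*\rho+2)r$. For $1\le t\le m-j_0$,*

$$d_{j_0+t}\le\Bigl(1+\frac{280r}{t}\Bigr)\lambda_{r+1}. \tag{11}$$

*Proof* Scale $G$ so that $\lambda_{r+1}=1$. Theorem 3.2 gives $d_{j_0}\le70$, which settles the case $t<r$. Put $t_i=j_0+2^ir$. It suffices to show that $d_{t_i}\le1+140\cdot2^{-i}$ whenever $t_i\le m$. This holds for $i=0,1$.

Assume it for some $i\ge1$. Let $F$ be the block of order $N=2^ir$ of the Schur complement after $t_i$ steps which contains the next $N$ pivots. Its trace is at most $N+140r$, and all but its $r$ largest eigenvalues are at most one. For the $r$ largest we use $\ln\varphi\le\ln141+(\varphi-141)/141$. For the others we use $\ln\varphi\le(\varphi-1)/141$. Summation gives $\det F\le141^r$. Hence, by convexity of the exponential,

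$$d_{t_{i+1}}\le141^{2^{-i}}\le1+2^{1-i}(\sqrt{141}-1)\le1+140\cdot2^{-i-1}.\qquad\square$$

## 4 Worst-case matrices

We now reverse the argument of Sect. 3. Call $G'\in\mathcal C_r$ a *lift* of $G\in\mathcal C_r$ if complete pivoting on $G'$ begins with its first $r$ rows and leaves exactly $G$ as the Schur complement. A lift delays all pivots of $G$ by $r$ steps without raising the bound on the rank. The next lemma shows that this costs one exponentiation of the diagonal. Its combination of graded scales and flat orthogonal matrices is in the spirit of the Kahan and extended Kahan test matrices [13, 15].

We use the following fact [7, Lemma 2.2]. If $w$ is uniformly distributed on the unit sphere of $\mathbb R^r$, $z<r$ and $\beta>1$, then

$$\Pr\Bigl[w_1^2+\dots+w_z^2\ge\frac{\beta z}{r}\Bigr]\le\exp\Bigl(\frac z2(1-\beta+\ln\beta)\Bigr). \tag{12}$$

**Lemma 4.1** *Let the diagonal entries of $G=I+WW^T\in\mathcal C_r$ be at most $h$. Suppose that either*

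*(a) $r\ge e^{48}$, $h\le\sqrt r$ and $W$ has at most $r^2$ distinct rows, or*

*(b) $G=hI$ has order $r$ and $h\le r/16$.*

*Then $G$ has a lift $I+VV^T$ with diagonal entries at most $e^{24h}$, where $V$ has at most $r$ more distinct rows than $W$.*

*Proof* Put $z=\lfloor r/(16h)\rfloor\ge r/(32h)$. Split the $r$ columns into $\nu=\lceil r/z\rceil\le33h$ consecutive groups of size at most $z$. We claim that for some orthogonal $O$, every row of $U=WO$ has squared norm at most $1/4$ on every group.

In case (a) choose $O$ uniformly at random. The rows of $W$ have squared norm at most $h$. By (12) with $\beta=4$, the probability of failure is at most $r^3e^{-0.8z}\le r^3e^{-\sqrt r/40}<1$. In case (b) take $U=\sqrt{h-1}\,H$, where $H$ is the orthogonal Hartley matrix, whose squared entries are at most $2/r$.

Let $\Delta$ be diagonal, with value $\Delta_a=2^{\nu+1-a}h$ on group $a$. Define

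$$V=\begin{bmatrix}(\Delta-I)^{1/2}\\U\Delta^{1/2}\end{bmatrix},\qquad G'=I+VV^T.$$

The leading block of $G'$ is $\Delta$ and the trailing block is $I+U\Delta U^T$. Eliminating row $j\le r$ leaves the other leading rows unchanged. In the trailing block it replaces the $j$th entry of $\Delta$ by one. While group $a$ is being eliminated, the trailing diagonal entries are therefore at most

$$h+\tfrac14\sum_{a'\ge a}\Delta_{a'}\le h+\tfrac12\Delta_a\le\Delta_a.$$

Thus complete pivoting takes the first $r$ rows in order and leaves $I+UU^T=G$. The largest diagonal entry of $G'$ is $2^\nu h\le e^{24h}$. □

**Lemma 4.2** *Let $1\le\rho\le r$ and $j\ge1$. Suppose that $G=I+WW^T\in\mathcal C_r$ has diagonal entries at most $\frac1{48}\ln^{(j)}\rho$, and that $W$ has at most $2r$ distinct rows. Then $G$ can be lifted $j+1$ times in succession, and the final matrix has diagonal entries at most $e^\rho$.*

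*Proof* The diagonal entries are at least one, so $\ln^{(j)}\rho\ge48$. Hence $\ln^{(i)}\rho\ge e^{48}$ for $0\le i<j$, and $r\ge\max\{e^{48},j+48\}$. In particular, the number of distinct rows never exceeds $r^2$.

For $1\le i\le j$, Lemma 4.1(a) turns the bound $\frac1{48}\ln^{(i)}\rho$ on the diagonal into

$$\bigl(\ln^{(i-1)}\rho\bigr)^{1/2}\le\tfrac1{48}\ln^{(i-1)}\rho.$$

After $j$ lifts the bound is $\sqrt\rho\le\sqrt r$. One more lift gives $e^{24\sqrt\rho}\le e^\rho$. □

For pivot numbers between multiples of $r$ we need another starting matrix.

**Lemma 4.3** *Fix integers $0<u<v$. For all large $q$ there is a matrix in $\mathcal C_{vq}$ of order $(v+u)q$ whose diagonal entries are at most $e^{2vq}$ and whose pivots are all at least $\frac12\bigl(q/(40\ln q)\bigr)^{v/u}$.*

*Proof* Put $R^2=q/(40\ln q)$. By the geometric mean decomposition [17], any positive numbers with product one are the singular values of a real unit lower triangular matrix. Let $B$ be such a matrix of order $v$, with $v-u$ singular values equal to $R$ and $u$ equal to $R^{1-v/u}$. Let the rows of $Y$ be orthonormal right singular vectors for the latter. Append the rows of $RY$ to $B$ and call the result $\hat B$. Its entries are at most $R$ in absolute value. The rows of $RYB^{-1}$ are orthogonal and have length $R^{v/u}$.

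Choose orthogonal matrices $O_1,\dots,O_{v+u}$ of order $q$ such that the entries of $O_iO_j^T$, $i\ne j$, are at most $1/(2R)$ in absolute value. Independent random choices succeed for large $q$, by (12) with $z=1$ and $\beta=10\ln q$.

Let $L$ have blocks $\hat B_{ij}O_iO_j^T$. It is unit lower trapezoidal with $n_0=vq$ columns, and its off-diagonal entries are at most $1/2$ in absolute value. Denote its first $n_0$ rows by $L_1$ and the others by $L_2$. The matrix $Z=L_2L_1^{-1}$ satisfies $ZZ^T=R^{2v/u}I$, and $\|L_1^{-1}\|=R^{v/u-1}$. Put

$$G=I+L\Delta L^T,\qquad\Delta=\operatorname{diag}(\Delta_j),\qquad\Delta_j=4^{n_0-j}n_0\|L_1^{-1}\|^2.$$

Let $j\le n_0$. After rows $1,\dots,j-1$ are eliminated, the $i$th diagonal entry is the minimum of $(e_i-y)^TG(e_i-y)$ over vectors $y$ supported on those rows, where $e_i$ is a coordinate vector. For $i=j$ this is at least $1+\Delta_j$.

For $i>j$, choose $y$ to annihilate the first $j-1$ components of $L^T(e_i-y)$. The inverse of a leading block of $L_1$ is a block of $L_1^{-1}$, so $\|y\|^2\le\frac14n_0\|L_1^{-1}\|^2\le\Delta_j/4$. The diagonal entry is then at most

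$$1+\|y\|^2+\sum_{a\ge j}l_{ia}^2\Delta_a\le1+\bigl(\tfrac14+\tfrac14+\tfrac13\bigr)\Delta_j<1+\Delta_j.$$

The first $n_0$ rows are therefore taken in order. By (3) and $\Delta^{-1}\preceq L_1^TL_1$, they leave

$$I+L_2(\Delta^{-1}+L_1^TL_1)^{-1}L_2^T\succeq\tfrac12ZZ^T=\tfrac12R^{2v/u}I.$$

This bounds the last pivot from below, and with it all the others. The largest diagonal entry of $G$ is $1+\Delta_1$, which is at most $e^{2vq}$ for large $q$. □

**Theorem 4.4** *Let $r,\ell,t\ge1$ be integers, $1\le\rho\le r$ and $j_0=(\ln^*\rho+2)r$.*

*(i) Some $G\in\mathcal C_r$ has $d_1\le e^\rho$ and $d_{(\ell+1)r}\ge\frac1{48}\ln^{(\ell-1)}\rho$.*

*(ii) Some $G\in\mathcal C_r$ has $d_1\le e^\rho$ and $d_{j_0+t}\ge1+r/(t+7r)$.*

*(iii) Fix $\ell$ and $0<\alpha<1$. If $r\to\infty$ and $j/r\to\ell+\alpha$, then*

$$\Phi_r(j)=\bigl(\ln^{(\ell-1)}r\bigr)^{1/\alpha+o(1)}.$$

*Proof* (i) Put $h=\frac1{48}\ln^{(\ell-1)}\rho$. If $h<1$, the identity matrix suffices. Otherwise lift the matrix $hI$ of order $r$ a total of $\ell$ times. For $\ell=1$ use Lemma 4.1(b), and for $\ell\ge2$ use Lemma 4.2.

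(ii) Start from a direct sum of $r$ sufficiently large blocks $I+\mathbf 1\mathbf 1^T$. By (3), $a$ pivots in a block leave $I+\mathbf 1\mathbf 1^T/(a+1)$. The $i$th pivot of the sum is thus $1+1/\lceil i/r\rceil$.

If $\ln^*\rho\ge5$, then $j=\ln^*\rho-4$ satisfies $\ln^{(j)}\rho>e^{e^e}>96$, and Lemma 4.2 provides $\ln^*\rho-3$ lifts. Otherwise we do not lift. In both cases pivot number $j_0+t$ is a pivot of the direct sum with number $i\le t+6r$, which gives the claim.

(iii) The upper bound is (10). For the lower bound fix a rational number $u/v\in(\alpha,1)$. If $\ell=1$, take the matrix of Lemma 4.3 with $q=\lfloor r/v\rfloor$.

If $\ell\ge2$, take $q=\lfloor\ln^{(\ell-1)}r/(4v)\rfloor$ and form the direct sum of $\lfloor r/(vq)\rfloor$ copies of that matrix. It belongs to $\mathcal C_r$, has order at most $2r$, and its diagonal entries are at most $(\ln^{(\ell-2)}r)^{1/2}$. For large $r$ we can lift it $\ell-1$ times, by Lemma 4.1(a) when $\ell=2$ and by Lemma 4.2 when $\ell\ge3$.

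In every case the result has order $(\ell+u/v-o(1))r\ge j$, and all its pivots are at least $(\ln^{(\ell-1)}r)^{v/u-o(1)}$. Let $u/v$ decrease to $\alpha$. □

All these matrices have $\lambda_{r+1}=1$. Taking $\rho=r$ and combining the two sections, we obtain for all $r,\ell,t\ge1$

$$\tfrac1{48}\ln^{(\ell-1)}r\le\Phi_r\bigl((\ell+1)r\bigr)\le70\ln^{(\ell-1)}r, \tag{13}$$

$$\frac{r}{t+7r}\le\Phi_r\bigl((\ln^*r+2)r+t\bigr)-1\le\frac{280r}{t}. \tag{14}$$

Together with Theorem 4.4(iii), this proves the new rows of Table 1. We have not optimized the constants. For $\ell\ge2$ the lower bound in (13) exceeds one only for enormous $r$, so it settles the order of growth and says nothing about problems of practical size.

## 5 From pivots to conjugate gradient iterations

By (2), the spectrum of $P^{-1}G$ consists of $k$ ones and the eigenvalues of $C=D_S^{-1/2}SD_S^{-1/2}$. We denote it by $\xi_1\ge\dots\ge\xi_m$. The following elementary bounds are related to those of [2].

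**Lemma 5.1** *Let $G\succeq\lambda I$ with $\lambda>0$, let $k<m$, and put $h=d_{k+1}/\lambda$. Then for $1\le j<m$*

$$\xi_m\ge\frac1h,\qquad \xi_{j+1}\le\min\Bigl\{\frac{\lambda_{j+1}}\lambda,\ 1+\frac{(m-k)(1-1/h)}{j}\Bigr\}, \tag{15}$$

*and*

$$\kappa(P^{-1}G)\le1+(m-k)(h-1). \tag{16}$$

*Proof* Take $\lambda=1$. Since $S^{-1}$ is a principal submatrix of $G^{-1}$, we have $S\succeq I$, and so $I\preceq D_S\preceq hI$. Write $C=D_S^{-1}+M$. The matrix $M$ is positive semidefinite with diagonal entries at most $1-1/h$. This gives $\xi_m\ge1/h$, and the trace of $M$ gives the second bound on $\xi_{j+1}$. The first bound holds because $D_S\succeq I$ and $S$ is at most a principal submatrix of $G$.

The diagonal entries of $C$ are one, and its other entries are at most $1-1/h$ in absolute value. Gershgorin's theorem gives $\xi_1\le1+(m-k-1)(1-1/h)$, and (16) follows. □

We use two standard facts about the preconditioned conjugate gradient (PCG) method in exact arithmetic. First, the largest relative error in the $G$-norm after $q$ iterations, over all right-hand sides, equals

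$$\min\bigl\{\max_i|\psi(\xi_i)|:\ \deg\psi\le q,\ \psi(0)=1\bigr\}, \tag{17}$$

where $\psi$ ranges over real polynomials [12]. Second, for every $j<m$, relative error $\varepsilon$ is reached within

$$j+\Bigl\lceil\tfrac12\sqrt{\xi_{j+1}/\xi_m}\,\ln(2/\varepsilon)\Bigr\rceil \tag{18}$$

iterations [1]. We fix $0<\varepsilon<1/2$ and let the implied constants depend on it. As in [19], we balance the two terms of (18) using the trace bound in (15). This gives

$$\mathcal O\Bigl(\sqrt h+\bigl((m-k)(h-1)\bigr)^{1/3}\Bigr) \tag{19}$$

iterations. Theorem 3.2 now yields a guarantee for every matrix, and so for $G_R$ at every interior point iteration.

**Corollary 5.2** *Let $G$ be positive definite, $r,\ell\ge1$ and $(\ell+1)r-1\le k<m$. Put*

$$\rho=\max\{1,\min\{r,\ln\kappa(G)\}\},\qquad \bar h=70\,(\ln^{(\ell-1)}\rho)\,\lambda_{r+1}/\lambda_m.$$

*Then $\kappa(P^{-1}G)\le(m-k)\bar h$, and PCG needs $\mathcal O(\bar h^{1/2}+(m\bar h)^{1/3})$ iterations.*

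These bounds stay finite however large the first $r$ eigenvalues become. On the limiting class, (16) cannot be improved at all.

**Theorem 5.3** *For $m\ge k+2$, the supremum of $\kappa(P^{-1}G)$ over the matrices $G\in\mathcal C_r$ of order $m$ equals*

$$1+(m-k)\bigl(\Phi_r(k+1)-1\bigr).$$

*Proof* The upper bound is (16) with $\lambda=1$. For the converse, take $I+WW^T\in\mathcal C_r$ with $d_{k+1}=h$, and let $w_1,\dots,w_{k+1}$ be the first rows of $W$ in pivot order. Form a new factor from $w_1,\dots,w_k$, followed by $m-k$ rows $y_iw_{k+1}$ with $|y_i|\le1$.

By (3), the diagonal entry belonging to $y_iw_{k+1}$ is at every stage no larger than the entry belonging to $w_{k+1}$ was. The first $k$ pivots are therefore unchanged, and

$$S=I+(h-1)yy^T. \tag{20}$$

For $y=\mathbf 1$ we get $C=S/h$, whose condition number is $1+(m-k)(h-1)$. □

Let $T(m,r,k)$ be the largest number of PCG iterations needed to reach relative error $\varepsilon$, over all $G\in\mathcal C_r$ of order $m>k$ and all right-hand sides.

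**Theorem 5.4** *In exact arithmetic and for fixed $0<\varepsilon<1/2$:*

*(i) If $k<r$, then $T(m,r,k)\ge\lfloor(m-k)/2\rfloor$.*

*(ii) If $k\ge r$, then $\sup_mT(m,r,k)=\Theta\bigl(r+\sqrt{\Phi_r(k+1)}\bigr)$.*

*(iii) If $k\ge2r(\ln^*r+2)$ and $m\ge2k$, then $T(m,r,k)=\Theta\bigl(\min\{r,(mr/k)^{1/3}\}\bigr)$.*

*Proof* Use Lemma 5.1 with $\lambda=1$. At most $r$ eigenvalues $\xi_i$ exceed one, so (18) gives the upper bound in (ii). Under the hypotheses of (iii), inequality (14) gives $h-1\le560r/k$. The upper bound in (iii) follows from that in (ii) and from (19).

We need two lower bounds. For the first, choose the entries of $y$ in (20) in equal pairs. The difference of the two coordinate vectors of a pair is an eigenvector of $C$, with eigenvalue $1/(1+(h-1)y_i^2)$. Hence any $\lfloor(m-k)/2\rfloor$ points of $[1/h,1]$ can be placed in the spectrum.

If $q+1\le(m-k)/2$, take the extreme points of the Chebyshev polynomial of degree $q$ on this interval. By equioscillation, (17) is then at least

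$$\Bigl(\frac{\sqrt h-1}{\sqrt h+1}\Bigr)^q\ge1-\frac{2q}{\sqrt h},$$

which is at least $1/2$ for $q\le\sqrt h/4$. Letting $h$ approach $\Phi_r(k+1)$, we obtain

$$T(m,r,k)\ge\min\Bigl\{\Bigl\lfloor\frac{m-k}2\Bigr\rfloor,\ \frac14\sqrt{\Phi_r(k+1)}\Bigr\}. \tag{21}$$

This proves (i), because $\Phi_r(k+1)=\infty$ for $k<r$.

For the second lower bound let $k\ge r$ and $2\le q+1\le r/2$. No polynomial $\psi$ of degree at most $q$ with $\psi(0)=1$ satisfies $|\psi|<1/2$ at all of $1,2,\dots,4q^2$. Indeed, in the maximum norm on $[0,4q^2]$ Markov's inequality gives $\|\psi'\|\le\|\psi\|/2$. Such a polynomial would satisfy $\|\psi\|<1/2+\|\psi\|/2$, contradicting $\psi(0)=1$. The admissible polynomials form an affine space of dimension $q$. By Helly's theorem, some $q+1$ of these integers, say $\nu_0,\dots,\nu_q$, already have the same property.

Take a direct sum of $r$ blocks $I+\mathbf 1\mathbf 1^T$. Give each block $\lfloor k/r\rfloor$ or $\lceil k/r\rceil$ rows, $k$ in total, and list these rows first, cycling through the blocks. At least $r/2$ blocks have the same number $a$ of rows. Enlarge $q+1$ of them, the $i$th by $(a+1)(\nu_i-1)$ rows, or by two rows if $\nu_i=1$.

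Complete pivoting takes the $k$ listed rows and leaves $I+\mathbf 1\mathbf 1^T/(a+1)$ in each enlarged block. The spectrum of $C$ thus contains $\nu_0,\dots,\nu_q$, all divided by $1+1/(a+1)$. Hence (17) is at least $1/2$.

Since $a+1\le3k/r$, we have added at most $24q^3k/r$ rows. If this is at most $m-k$, we pad with an identity block to reach order $m$. Together with $T\ge1$, this shows that

$$T(m,r,k)=\Omega\Bigl(\min\bigl\{r,\ ((m-k)r/k)^{1/3}\bigr\}\Bigr). \tag{22}$$

The lower bounds in (ii) and (iii) follow from (21) and (22). □

Without a preconditioner, conjugate gradients solve every system in $\mathcal C_r$ in at most $r+1$ exact iterations. For $k\ge3r/2$, inequality (10) gives $\Phi_r(k+1)\le(70r)^2$, so PCG also needs only $\mathcal O(r)$. If instead $r\to\infty$ and $k/r\to\tau\in(1,3/2)$, Theorems 4.4 and 5.4 give

$$\sup_mT(m,r,k)=r^{1/(2\tau-2)+o(1)},$$

and the exponent exceeds one. Formula (20) shows the cause. Dividing by $D_S$ can spread the cluster created by regularization over the whole interval $[1/h,1]$.

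## 6 Conclusions

We have determined how many greedy Cholesky pivots are needed to remove $r$ large eigenvalues in the worst case. Each block of $r$ pivots takes one logarithm of the ratio between the current pivot and $\lambda_{r+1}$. This is sharp up to an absolute constant on the limits of regularized normal equation matrices.

On these matrices the worst-case condition number after preconditioning is an explicit function of the worst-case pivot. The iteration count, maximized over the dimension, changes character at $k=3r/2$. For a fixed ratio $k/r$ below $3/2$ it can exceed that of unpreconditioned conjugate gradients by an unbounded factor, and for $k\ge3r/2$ it is $\mathcal O(r)$. This suggests choosing $k$ as a small multiple of the number of large eigenvalues.

Our results assume exact arithmetic and fixed regularization. They do not cover rounding errors, the dynamic adjustment of small pivots, or the indefinite preconditioner proposed in [11] for nonseparable quadratic programs.

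## References

1. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
2. Bellavia, S., Gondzio, J., Morini, B.: A matrix-free preconditioner for sparse symmetric positive definite systems and least-squares problems. SIAM J. Sci. Comput. **35**, A192–A211 (2013)
3. Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., Wojtaszczyk, P.: Convergence rates for greedy algorithms in reduced basis methods. SIAM J. Math. Anal. **43**, 1457–1472 (2011)
4. Businger, P., Golub, G.H.: Linear least squares solutions by Householder transformations. Numer. Math. **7**, 269–276 (1965)
5. Chen, Y., Epperly, E.N., Tropp, J.A., Webber, R.J.: Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. Commun. Pure Appl. Math. **78**, 995–1041 (2025)
6. Cortinovis, A., Kressner, D., Massei, S.: On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices. Linear Algebra Appl. **593**, 251–268 (2020)
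7. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms **22**, 60–65 (2003)
8. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. **37**, 455–466 (2013)
9. Epperly, E.N.W.: A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633 (2026)
10. Gilles, M.A., Wilber, H.: Low-rank approximation by randomly pivoted LU. arXiv:2601.22344 (2026)
11. Gondzio, J.: Matrix-free interior point method. Comput. Optim. Appl. **51**, 457–480 (2012)
12. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–194 (1979)
13. Gu, M., Eisenstat, S.C.: Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. **17**, 848–869 (1996)
14. Harbrecht, H., Peters, M., Schneider, R.: On the low-rank approximation by the pivoted Cholesky decomposition. Appl. Numer. Math. **62**, 428–440 (2012)
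15. Higham, N.J.: Analysis of the Cholesky decomposition of a semi-definite matrix. In: Cox, M.G., Hammarling, S.J. (eds.) Reliable Numerical Computation, pp. 161–185. Oxford University Press, Oxford (1990)
16. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press, Cambridge (1991)
17. Jiang, Y., Hager, W.W., Li, J.: The geometric mean decomposition. Linear Algebra Appl. **396**, 373–384 (2005)
18. Kaminetz, E., Webber, R.J.: Everything is Vecchia: unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709 (2026)
19. Spielman, D.A., Woo, J.: A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816 (2009)
20. Todd, M.J.: Minimum-Volume Ellipsoids: Theory and Algorithms. SIAM, Philadelphia (2016)
21. Wynn, H.P.: The sequential generation of D-optimum experimental designs. Ann. Math. Stat. **41**, 1655–1664 (1970)
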